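# How Little Absentmindedness Can Stall a Deal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bargainer who has no idea of the date can credibly reject a final offer (Wittbrodt, 2025). I ask how far this assumption can be weakened. In the same two-action game, I give the respondent a private calendar that is wrong in each period with probability at most $\varepsilon$. An error probability of order $1-\delta$, where $\delta$ is the discount factor, suffices for equilibrium delay and breakdown that survive as offers become frequent. Without any calendar, the probability of breakdown vanishes in that limit. I prove a lower bound that covers all calendars and matches the construction, including its constant, at every fixed real-time deadline. For unrestricted deadlines, I find the exact limit as $\delta\to1$ of the largest equilibrium loss, as a function of $\varepsilon/(1-\delta)$. It is zero up to one threshold, rises continuously, and jumps at a second threshold.

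> *"What day of the month is it?" he said, turning to Alice: he had taken his watch out of his pocket, and was looking at it uneasily... "Two days wrong!" sighed the Hatter.*
>
> — Lewis Carroll, *Alice's Adventures in Wonderland*

## 1 Introduction

A deadline favors the party who makes the offers. Her opponent will take anything in the last period, so he has no reason to wait for it. Wittbrodt (2025) shows that this argument fails when the respondent is absentminded. A respondent who cannot recognize the last period may reject an offer there, and the proposer may concede to avoid that risk. The hope of a concession then produces delay.

The assumption behind this result is strong: the respondent has no direct information about the date. The resulting inefficiency is also small when there are many rounds. In Wittbrodt's mixing equilibrium, the expected number of offers stays bounded, and the probability of breakdown falls exponentially in the number of rounds. One might therefore expect a respondent who nearly always knows the date to settle almost at once.

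This paper determines when that expectation is right. I keep the two-action game and let the respondent consult a *calendar*, a private signal of the date drawn afresh in each period. The calendar is wrong with probability at most $\varepsilon$ in any period. Otherwise its errors are unrestricted.

I first construct an equilibrium for a calendar whose only error is to announce the deadline early. The required probability of a false alarm is proportional to $1-\delta$, so it vanishes as offers become frequent. Even so, the parties reach the deadline, and fail to agree there, with probabilities bounded away from zero. If the deadline is far enough away, each party expects exactly what he or she would get by giving in immediately. In terms of the risk of breakdown, a nearly perfect calendar can be much worse than none.

I then show that no calendar can do this with asymptotically fewer errors. Write $\varepsilon=\kappa(1-\delta)$, and let $u_H>u_L$ be the proposer's payoffs from the two actions. At any fixed real-time deadline, the critical value of $\kappa$ is
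$$\kappa_2=\frac{u_H}{u_H-u_L}.$$
Below it, the loss from delay and breakdown vanishes as offers become frequent, uniformly over calendars and equilibria.

Finally, I allow arbitrarily distant deadlines and compute the largest limiting loss for every $\kappa$. A second threshold appears at $\kappa_1=\kappa_2-1$. Between the two thresholds, the worst case comes from a respondent who occasionally thinks that the negotiation has just begun.

### Related Literature

The closest paper is Wittbrodt (2025). I take from it the game, the solution concepts, and the idea of making the proposer indifferent in the final period. Its baseline model corresponds to an uninformative calendar, and its perfect recall benchmark to an exact one. I know of no earlier bound on the accuracy needed to restore efficiency. The treatment of absentmindedness follows Piccione and Rubinstein (1997), Aumann, Hart and Perry (1997), and Lambert, Marple and Shoham (2019). Schlegel and Sun (2025) discuss deliberate forgetting in reputational bargaining.

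My constructions use the indifference conditions of the war of attrition (Hendricks, Weiss and Wilson, 1988). Gradual concession, followed by a pause and then concession at the deadline, is familiar from models with private information (Ponsati, 1995; Damiano, Li and Suen, 2012; Fanning, 2016). Ma and Manove (1993) obtain missed deadlines from imperfect control over the timing of offers. Here payoffs and timing are commonly known, and the pause is sustained by the respondent's mistakes about the date.

Bagwell (1995) observed that equilibrium beliefs can override a very accurate signal. The same force is at work here. Neyman (1999) shows that small departures from common knowledge of the horizon can overturn backward induction in repeated games. Bounding outcomes across information structures through incentive constraints is in the spirit of Bergemann and Morris (2016).

## 2 Model

In each period $t=1,\dots,T$, a proposer (she) offers one of two actions to a respondent (he). Acceptance ends the game, with the following undiscounted payoffs.

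| | $a_P$ | $a_R$ |
|---|---|---|
| Proposer | $u_H$ | $u_L$ |
| Respondent | $w_L$ | $w_H$ |

The payoffs satisfy $u_H>u_L>0$ and $w_H>w_L>0$, and are held fixed in all limits. The common discount factor is $\delta\in(0,1)$. If all $T$ offers are rejected, there is a *breakdown* and both players get zero. As in Wittbrodt (2025), an offer of $a_R$ is always accepted.

**Definition (Calendar).** A *calendar* is a finite set $Z$ of signals and a distribution $\pi_t$ on $Z$ for each period, with every signal possible in some period. It is *$\varepsilon$-accurate* if there is a map $d:Z\to\{1,\dots,T\}$ such that $\pi_t(\{z:d(z)\ne t\})\le\varepsilon$ for all $t$.

The calendar is commonly known, and signals are independent across periods. The respondent observes the current signal and offer, and remembers nothing else. The proposer has perfect recall but does not see the signals.

A proposer strategy gives the probability $\sigma_t$ of offering $a_P$ in period $t$. This is unrestricted, since all earlier offers must have been $a_P$. A respondent strategy gives the probability $p(z)$ of accepting $a_P$ after signal $z$. His acceptance probability in period $t$ is thus $q_t=\sum_z\pi_t(z)p(z)$. The values of the proposer and the respondent are
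$$
\begin{aligned}
V_t&=\sigma_t\big(q_tu_H+\delta(1-q_t)V_{t+1}\big)+(1-\sigma_t)u_L,\\
W_t&=\sigma_t\big(q_tw_L+\delta(1-q_t)W_{t+1}\big)+(1-\sigma_t)w_H,
\end{aligned}\tag{1}
$$
with $V_{T+1}=W_{T+1}=0$. Define
$$R_t=\delta^{t-1}\sigma_t\prod_{j<t}\sigma_j(1-q_j),\qquad S_t=(1-q_t)R_t,\qquad y_t=w_L-\delta W_{t+1}.$$
Here $R_t$ is the discounted probability that $a_P$ is offered in period $t$, and $S_t$ is the discounted probability that it is offered and rejected. The number $y_t$ is the respondent's gain from accepting in period $t$.

Beliefs about the date are proportional to the frequency with which each period produces the observed offer and signal. The expected gain from accepting $a_P$ after an on-path signal $z$ is therefore a positive multiple of
$$\Gamma(z)=\sum_{t=1}^T\pi_t(z)R_ty_t.\tag{2}$$

**Definition (MBE).** A profile $(\sigma,p)$ is a *multiselves bargaining equilibrium* if:

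(i) each $\sigma_t$ maximizes the first line of (1), given $q_t$ and $V_{t+1}$;

(ii) $p(z)=1$ when $\Gamma(z)>0$, and $p(z)=0$ when $\Gamma(z)<0$;

(iii) if $\sum_t\pi_t(z)R_t=0$, then $p(z)$ is optimal under some belief over the periods in which $z$ is possible.

With a single signal, this is Wittbrodt's definition for $\delta<1$. My bounds use only (i) and (ii). In my constructions every signal accompanies $a_P$ with positive probability, so (iii) is vacuous.

Let $\hat T$ be the period of agreement, with $\hat T=\infty$ after a breakdown. I measure inefficiency by the *loss*
$$L=1-\mathbb E\big[\delta^{\hat T-1}\big]=(1-\delta)\sum_{t<T}S_t+S_T.\tag{3}$$
If the two actions have the same total payoff, $L$ is the share of surplus destroyed. It is always at least the probability of breakdown.

The results involve five constants:
$$p^*=\frac{u_L}{u_H},\quad \kappa_1=\frac{p^*}{1-p^*},\quad \kappa_2=\frac1{1-p^*},\quad \gamma=\frac{w_L}{w_H-w_L},\quad L^*=\frac1{1+\kappa_1+\gamma}.$$
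To interpret $L^*$, take any random outcome with payoffs $(V,W)$ and loss $L$. Let $\alpha$ and $\beta$ be the discounted probabilities of agreement on $a_P$ and $a_R$. Then $\alpha+\beta=1-L$, $V=(1-L)u_L+\alpha(u_H-u_L)$, and $W=(1-L)w_L+\beta(w_H-w_L)$. Eliminating $\alpha$ and $\beta$ gives
$$\frac L{L^*}=1-\frac{V-u_L}{u_H-u_L}-\frac{W-w_L}{w_H-w_L}.\tag{4}$$
Thus $L^*$ is the loss when each player gets exactly the payoff from giving in at once.

## 3 Analysis

Suppose that periods have length $\Delta$, the interest rate is $r$, and the deadline is at real time $D$. As $\Delta\to0$, we have $\delta\to1$ and $(1-\delta)T\to\rho=rD$. An error probability of $\kappa(1-\delta)$ corresponds to errors at rate $\kappa r$ per unit of time.

Without a calendar, breakdown disappears in this limit. The respondent then uses one acceptance probability $p$ throughout. Breakdown requires $\sigma_T>0$, which requires $p\ge p^*$. Its probability is therefore at most $(1-p^*)^T$ in every MBE.

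Now consider the *false-alarm calendar* with error probability $\varepsilon$. In period $t<T$, it reads $T$ with probability $\varepsilon$ and reads $t$ otherwise. In period $T$, it reads $T$. Let the respondent play
$$p(T)=p^*,\qquad p(t)=0\quad\text{for }t<T.\tag{5}$$
The proposer is then indifferent in period $T$. In earlier periods, $a_P$ is accepted only after a false alarm. She is indifferent in those periods as well if the error and acceptance probabilities are
$$\varepsilon^*=\frac{1-\delta}{1-\delta p^*},\qquad q^*=p^*\varepsilon^*=\frac{(1-\delta)u_L}{u_H-\delta u_L}.\tag{6}$$
As $\delta\to1$, the ratios $\varepsilon^*/(1-\delta)$ and $q^*/(1-\delta)$ increase to $\kappa_2$ and $\kappa_1$. It remains to choose the proposer's concessions so that (5) is optimal. This can be done at every horizon.

**Theorem 1 (Delay with a Nearly Perfect Calendar).** *Let $T\ge2$ and $w_L/w_H<\delta<1$. Under the false-alarm calendar with error probability $\varepsilon^*$, there is an MBE in which the respondent plays (5), $\sigma_1=1$, and $\sigma_t>0$ for all $t$. If $\delta\to1$ and $(1-\delta)T\to\rho\in(0,\infty)$, these equilibria have the following properties.*

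1. *The probability of reaching period $T$ has limit inferior at least $e^{-(\kappa_1+\gamma)\rho}$. The probability of breakdown has positive limit inferior.*
2. *If*
$$\rho>\rho_0:=\frac1{\kappa_2}\log\frac{w_H-p^*w_L}{(1-p^*)w_L},$$
*then eventually $(V_1,W_1)=(u_L,w_L)$ and $L=L^*$.*

The condition on $\delta$ does not depend on $T$. It cannot be lowered: if $\delta<w_L/w_H$, every $y_t$ is positive and the respondent always accepts.

The next result shows that the error probability cannot be lowered by any constant factor, whatever form the errors take.

**Theorem 2 (Lower Bound).** *Fix $0\le\kappa<\kappa_2$ and $\rho\in(0,\infty)$. The supremum of $L$ over all horizons $T\le\rho/(1-\delta)$, all $\kappa(1-\delta)$-accurate calendars, and all MBE tends to zero as $\delta\to1$.*

The idea is as follows. An equilibrium with delay has periods in which a respondent who knew the date would strictly prefer to wait. To keep the proposer from conceding, he must nevertheless accept in those periods with probability at least $q^*$ on average. He does so because he confuses them with periods in which acceptance is correct. But in those other periods he can hardly accept with probability above $p^*$, or the proposer would hold out for them. Each error therefore yields about $p^*$ acceptances at most, and the error probability must be about $q^*/p^*=\varepsilon^*$. The periods at the very start of the game are an exception to this reasoning. They matter in Section 4.

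### 3.1 Ex-Ante Equilibrium

Following Wittbrodt (2025), call $(\sigma,p)$ an *ex-ante equilibrium* if (i) holds and $p$ maximizes $W_1$ given $\sigma$. Differentiating (1) gives $\partial W_1/\partial p(z)=\Gamma(z)$. Every ex-ante equilibrium therefore satisfies (ii), so Theorem 2 applies to it.

For short real-time deadlines, the threshold $\kappa_2$ is also sharp under this concept. Moreover, the error probability need not equal $\varepsilon^*$ exactly.

**Proposition 1 (Ex-Ante Optimal Delay).** *There is $\nu_0\in(0,1)$, depending only on the payoffs, with the following property. Suppose $T\ge2$, $\varepsilon\ge\varepsilon^*$, and $\nu:=\varepsilon(T-1)\le\nu_0$. Under the false-alarm calendar with error probability $\varepsilon$, strategy (5) is part of an ex-ante equilibrium that is also an MBE. Its probability of breakdown is $(1-p^*)\nu/\gamma+O(\nu^2)$, where the implied constant depends only on the payoffs.*

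### 3.2 Interpretation

The respondent doubts an accurate alarm because there are many chances for a false one and only one chance for a true one. Each reading is almost surely correct, but the expected number of errors over the whole negotiation does not vanish. The relevant measure of absentmindedness is thus the rate of errors relative to the interest rate.

Better information raises the risk of breakdown because it lets him hold out. Without a calendar, he must accept early offers as readily as the last one, so the game usually ends long before the deadline. With a calendar, he can refuse nearly all early offers and still be unsure when the deadline arrives.

## 4 Extension: Distant Deadlines

Theorem 2 bounds the deadline in real time. I now remove that restriction. Let $\mathcal L(\delta,\varepsilon)$ be the supremum of $L$ over all finite horizons, all $\varepsilon$-accurate calendars, and all MBE.

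A different kind of error now matters. Suppose that the calendar occasionally resets to period 1, and the respondent accepts $a_P$ only on that reading. The proposer cannot wait for period 1 to come again, so he can accept there with probability above $p^*$. Fewer errors are then needed to keep her from conceding. However, the same acceptance probability applies in the true first period, so more negotiations end at once. This trade-off determines the worst case between the two thresholds.

**Theorem 3 (Exact Worst-Case Loss).** *For every $\kappa\ge0$,*
$$\lim_{\delta\to1}\mathcal L\big(\delta,\kappa(1-\delta)\big)=
\begin{cases}
0&\text{if }\kappa\le\kappa_1,\\[2pt]
\left(1-\dfrac{\kappa_1}{\kappa}\right)L^*&\text{if }\kappa_1<\kappa<\kappa_2,\\[6pt]
L^*&\text{if }\kappa\ge\kappa_2.
\end{cases}$$

At $\kappa_2$, the limit jumps from $(1-p^*)L^*$ to $L^*$. For example, let each player get 2 from his or her preferred action and 1 from the other. The worst-case loss is zero for $\kappa\le1$. It rises toward one sixth of the surplus as $\kappa$ approaches 2, and equals one third from $\kappa=2$ onward.

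The upper bound in Theorem 3 also holds for ex-ante equilibria. I do not claim that they attain it.

## 5 Conclusion

In the two-action game, complete ignorance of the date is far more than costly delay requires. A per-period error probability of the order of one period's interest is enough, and it can produce a risk of breakdown that complete ignorance cannot. As $\delta\to1$, the critical ratio $\varepsilon/(1-\delta)$ is $u_H/(u_H-u_L)$ for a fixed real-time deadline and $u_L/(u_H-u_L)$ for unrestricted deadlines. Above these thresholds, inefficiency is possible, though immediate agreement on $a_P$ remains an equilibrium. Below them, all equilibria are asymptotically efficient.

## Appendix

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For the three lemmas, fix $\delta\in(w_L/w_H,1)$, an $\varepsilon$-accurate calendar, and a profile satisfying (i) and (ii).

Condition (i) gives $V_t=\max\{u_L,\ q_tu_H+\delta(1-q_t)V_{t+1}\}\le u_H$. Hence
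$$V_t\ge\max\{u_L,\ q_tu_H,\ \delta V_{t+1}\},\qquad V_t>u_L\implies\sigma_t=1.\tag{7}$$
For $t<T$, equation (1) gives
$$y_t=(1-\delta)w_L-\delta(1-\sigma_{t+1})(w_H-w_L)+\delta\sigma_{t+1}(1-q_{t+1})y_{t+1}.\tag{8}$$
Set $H_t=S_ty_t$. Multiplying (8) by $S_t$ yields
$$H_t-H_{t+1}\le(1-\delta)w_LS_t,\quad\text{with equality if }\sigma_{t+1}=1.\tag{9}$$
Also, $R_t\ge S_t\ge R_{t+1}$ and $q_tR_t=R_t-S_t$, so $\sum_{j\ge t}q_jR_j\le R_t$.

Define
$$G^\pm=\sum_tR_ty_t^\pm,\qquad M^+=\sum_tS_ty_t^+,\qquad M^-=\sum_tq_tR_ty_t^-,\qquad A=\sum_tq_tR_ty_t^+.$$
The sums $G^\pm$ measure the respondent's stakes. The sum $M^+$ measures mistaken rejections, $M^-$ mistaken acceptances, and $A=G^+-M^+$ correct acceptances. Let $M=M^++M^-$. Since $|y_t|\le w_H$ and $R_t\le\delta^{t-1}$, we have $G^++G^-\le w_H/(1-\delta)$.

**Lemma 1.** *(a) $M\le\varepsilon(G^++G^-)$. (b) $M^-\le A$. (c) $M^-\ge q^*G^-$.*

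*Proof.* Hold $\Gamma$ at its equilibrium value. By (ii), $p$ maximizes $\sum_zp'(z)\Gamma(z)$ over all $p':Z\to[0,1]$. The maximum is
$$\sum_tq_tR_ty_t=A-M^-=G^+-M.$$
Comparison with $p'=0$ gives (b). The rule that accepts exactly when $y_{d(z)}>0$ attains at least $(1-\varepsilon)G^+-\varepsilon G^-$. This gives (a).

For (c), let $v_t=V_t-u_L\ge0$. If $t<T$ and $R_t>0$, then offering $a_P$ is optimal, so
$$v_t=(u_H-\delta u_L)(q_t-q^*)+\delta(1-q_t)v_{t+1}.$$
By (7), $v_{t+1}=\sigma_{t+1}v_{t+1}$. Therefore
$$(u_H-\delta u_L)R_t(q_t-q^*)=R_tv_t-R_{t+1}v_{t+1}.$$
This also holds when $R_t=0$. Multiply by $y_t^-$ and sum over $t<T$. Since $y_T^-=0$,
$$(u_H-\delta u_L)(M^--q^*G^-)=y_1^-R_1v_1+\sum_{t=2}^T(y_t^--y_{t-1}^-)R_tv_t.$$
If $t\ge2$ and $v_t>0$, then $\sigma_t=1$, and (8) gives $y_{t-1}\ge-y_t^-$. So every term on the right is nonnegative. ∎

Let $m\in\{0,\dots,T\}$ be the largest integer such that $V_t>u_L$ and $y_t>0$ for all $t\le m$. Call periods $1,\dots,m$ the *opening*. The probability of no agreement during the opening is $\theta=\prod_{t\le m}(1-q_t)$. Write $A=A_0+A_1$ and $M^+=M_0+M_1$, where subscript 0 collects the terms with $t\le m$ and subscript 1 the rest.

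**Lemma 2.** *Suppose $L>0$, and let $\xi=\sqrt{2\varepsilon w_Lw_H}$. Then:*

*(a) $m<T$, $\theta>0$, and $M>0$;*

*(b) $\sqrt{S_t}\,y_t^+\le\xi$ for all $t\le m+1$;*

*(c) $L\le\theta L^*+(1-\delta)+\xi/w_L+\xi/(w_H-w_L)$.*

*Proof.* (a) Suppose $G^-=0$. Then all terms in (2) are nonnegative, so (ii) gives $q_t=1$ whenever $R_ty_t>0$. Hence $H_t=0$ for all $t$. Since $L>0$, there is a last period $t$ with $S_t>0$. There $y_t=0$, so $t<T$, and either $\sigma_{t+1}=0$ or $q_{t+1}=1$. In the first case, $y_t=w_L-\delta w_H<0$. In the second, (7) gives $\sigma_{t+1}=1$, so $y_t=(1-\delta)w_L>0$. Both are contradictions.

Thus $G^->0$, and some period $t'$ has $R_{t'}>0$ and $y_{t'}<0$. Necessarily $t'>m$, so $m<T$ and $\theta>0$. Lemma 1(c) gives $M>0$.

(b) Take $t\le m+1$ with $H_t>0$; otherwise there is nothing to prove. Let $h=(1-\delta)w_LS_t$. By (9), $H_{t+j}\ge H_t-jh$ whenever $t+j\le T$. Since $t'\ge t$ and $H_{t'}\le0$, every $j\ge0$ with $H_t-jh>0$ satisfies $t+j<t'$. Therefore
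$$M^+\ge\sum_{j\ge0}(H_t-jh)^+\ge\frac{H_t^2}{2h}=\frac{S_ty_t^2}{2(1-\delta)w_L}.$$
Lemma 1(a) gives $M^+\le\varepsilon w_H/(1-\delta)$, which proves (b). In particular, $H_t\le\xi$ for $t\le m+1$.

(c) Let $L_{m+1}$ be the loss of the continuation from period $m+1$, discounted to that period. Then
$$L=(1-\delta)\sum_{t\le m}S_t+\delta^m\theta L_{m+1}.$$
If $m\ge1$, equality in (9) gives $(1-\delta)w_L\sum_{t<m}S_t=H_1-H_m\le\xi$. So the first term is at most $(1-\delta)+\xi/w_L$. For the second term, use
$$V_{m+1}\ge u_L,\qquad W_{m+1}\ge w_L-\sigma_{m+1}(1-q_{m+1})y_{m+1}.$$
By (4), $\delta^m\theta L_{m+1}\le L^*\big(\theta+H_{m+1}/(w_H-w_L)\big)$. Since $L^*<1$ and $H_{m+1}\le\xi$, the claim follows. ∎

**Lemma 3.** *For every $\eta>0$ there is $\delta_\eta<1$, depending only on $\eta$ and the payoffs, such that $A_1\le(\kappa_1+\eta)M_1$ whenever $\delta>\delta_\eta$.*

*Proof.* Choose $\bar q\in(p^*,1)$ with $\bar q/(1-\bar q)\le\kappa_1+\eta/2$. Periods with $q_t\le\bar q$ contribute at most $(\kappa_1+\eta/2)M_1$ to $A_1$. Call $t$ *high* if $t>m$, $y_t>0$, and $q_t>\bar q$. It remains to bound the contribution of high periods.

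By (7) and (8), if $j\ge2$, $V_j>u_L$, and $y_j>0$, then $y_{j-1}>0$. Let $t$ be high. If $V_j>u_L$ for all $j\le t$, this implication would give $t\le m$. So there is a last period $c=c(t)\le t$ with $V_c=u_L$. Moreover, $c>m$, $y_j>0$ for $c\le j\le t$, and $\sigma_j=1$ for $c<j\le t$. By (7),
$$u_L=V_c\ge\delta^{t-c}V_t\ge\delta^{t-c}\bar qu_H,$$
so $t-c\ge k:=\log(\bar q/p^*)/|\log\delta|$.

Group the high periods by the value of $c(t)$. Fix a group with value $c$, and let $\tau$ be its earliest member. The group contributes at most $w_L\sum_{j\ge\tau}q_jR_j\le w_LR_\tau$ to $A_1$. For $c\le j<\tau$, equality in (9) gives $H_j\ge(\tau-j)(1-\delta)w_LR_\tau$. The periods in $[c,\tau)$ thus contribute at least $k^2(1-\delta)w_LR_\tau/2$ to $M_1$.

These intervals are disjoint across groups, because $(c,\tau]$ contains no period with $V_j=u_L$. Hence the high periods together contribute at most $2M_1/(k^2(1-\delta))$ to $A_1$. Finally, $k^2(1-\delta)\to\infty$ as $\delta\to1$. ∎

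**Proof of Theorem 1.** Let $b=\delta(1-q^*)=1-\varepsilon^*$ and $K=w_H-p^*w_L$. Under (5), $q_T=p^*$ and $q_t=q^*$ for $t<T$. Since $p^*u_H=u_L$ and $q^*u_H+bu_L=u_L$, the proposer is indifferent in every period, and $V_t=u_L$. Any $\sigma$ satisfies (i).

Let $\sigma_T=s$ solve
$$\varepsilon^*\sum_{j=0}^{T-2}\Big[\delta(1-s)K-(1-\delta p^*)w_Lb^{-j}\Big]^+=s\,b\,w_L.\tag{10}$$
The left side is continuous and nonincreasing in $s$. It is positive at $s=0$, because $\delta w_H>w_L$, and zero at $s=1$. So there is a unique root in $(0,1)$. At the root, the largest summand, $j=0$, must be positive. This says that $W_T=p^*w_L+(1-s)K>w_L/\delta$.

Set $\sigma_1=1$. For $t=T-1,\dots,2$, let $X_t=q^*w_L+bW_{t+1}$. If $X_t\ge w_L/\delta$, set $\sigma_t=1$. Otherwise choose $\sigma_t$ so that $W_t=\sigma_tX_t+(1-\sigma_t)w_H$ equals $w_L/\delta$. Inductively, $W_{t+1}\ge w_L/\delta$, so $X_t\ge w_L$ and
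$$\sigma_t\ge\underline\sigma:=\frac{w_H-w_L/\delta}{w_H-w_L}=1-\frac{\gamma(1-\delta)}{\delta}>0.$$
Since $X_t-p^*w_L=b(W_{t+1}-p^*w_L)$, induction also gives
$$W_{T-j}=\max\big\{w_L/\delta,\ p^*w_L+b^j(1-s)K\big\},\qquad 0\le j\le T-2.\tag{11}$$
Thus $y_t\le0$ for $t<T$, and rejection is optimal after every reading other than $T$.

If $y_{T-1-j}<0$, then (11) implies $\sigma_t=1$ for $T-j\le t<T$, so $R_{T-1-j}=b^{-j}R_{T-1}$. Also, $R_T=sbR_{T-1}$. Consequently, $\Gamma(T)/R_{T-1}$ equals the right side of (10) minus the left side. So $\Gamma(T)=0$, and the profile is an MBE.

For part 1, period $T$ is reached with probability at least
$$\underline\sigma^{\,T-2}(1-q^*)^{T-1}\to e^{-(\gamma+\kappa_1)\rho}.$$
Since $\varepsilon^*\to0$ and $\varepsilon^*T\to\kappa_2\rho$, the two sides of (10) converge, uniformly in $s$, to those of
$$\int_0^{\kappa_2\rho}\big[(1-s)K-(1-p^*)w_Le^x\big]^+dx=s\,w_L.$$
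This equation has a unique root $s_\rho\in(0,1)$, because $K>(1-p^*)w_L$. Hence $\sigma_T\to s_\rho$. Conditional on reaching $T$, the probability of breakdown tends to $(1-p^*)s_\rho>0$.

For part 2, $\rho>\rho_0$ implies $p^*w_L+b^{T-2}K\to p^*w_L+e^{-\kappa_2\rho}K<w_L$. By (11), eventually $W_2=w_L/\delta$, and so $W_1=w_L$. Equation (4) gives $L=L^*$. ∎

**Proof of Theorem 2.** Suppose the claim fails. Take a sequence of equilibria with $\delta\to1$, $(1-\delta)T\le\rho$, $\varepsilon=\kappa(1-\delta)$, and $L$ bounded away from zero.

*Step 1: The respondent is nearly indifferent on average.* By Lemma 2(c), $\theta$ is eventually bounded away from zero. For $t\le m$, so is $S_t\ge\delta^T\theta$. Lemma 2(b) and $\sum_tq_tR_t\le1$ then give $A_0\to0$. Lemma 1(a) gives $M\le\kappa w_H$. By Lemma 3,
$$A\le\kappa_1M^++o(1).$$
In particular, $G^+=A+M^+$ is bounded. Lemma 1(b) gives $M^-\le\kappa_1(M-M^-)+o(1)$, that is, $M^-\le p^*M+o(1)$. Since $\varepsilon/q^*\to\kappa/\kappa_1$, parts (a) and (c) of Lemma 1 yield
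$$M\le\varepsilon G^++\frac{\varepsilon}{q^*}M^-\le\frac{\kappa}{\kappa_2}M+o(1).$$
As $\kappa<\kappa_2$, it follows that $M\to0$. Hence $S_T\le M^+/w_L\to0$, and
$$B:=(1-\delta)\sum_t|H_t|\le(1-\delta)\Big(G^++\frac{M^-}{q^*}\Big)\to0.$$

*Step 2: The proposer is nearly indifferent on average.* I show that
$$C:=(1-\delta)\sum_{t<T}S_t(V_{t+1}-u_L)\to0.$$
Fix $\eta>0$ and let $k=\lfloor\log(1+\eta)/|\log\delta|\rfloor$. Periods $t<k$ contribute at most $\eta u_H$ to $C$. Periods with $V_{t+1}\le(1+\eta)u_L$ contribute at most $\rho\eta u_L$.

For any other period $t$, (7) gives $V_j>u_L$, and so $\sigma_j=1$, for $t+1-k\le j\le t+1$. By (9), the $k+1$ numbers $H_{t+1-k},\dots,H_{t+1}$ fall by at least $h=(1-\delta)w_LS_t$ at each step. Pairing the first with the last, the second with the next to last, and so on shows that their absolute values sum to at least $k^2h/4$. Therefore
$$S_t\le\frac{4B}{w_Lk^2(1-\delta)^2}.$$
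This bound tends to zero, since $k(1-\delta)\to\log(1+\eta)$. These periods thus contribute $o(1)$ to $C$. As $\eta$ was arbitrary, $C\to0$.

*Step 3: The loss vanishes.* Let $\Lambda_t=(1-\delta)\sum_{j=t}^{T-1}S_j+S_T$, so that $\Lambda_1=L$. If $S_t>0$, the continuation after a rejection in period $t$, discounted to $t$, has payoffs $(\delta V_{t+1},\,w_L-y_t)$ and loss $\Lambda_t/S_t$. For $t<T$, equation (4) then gives
$$S_t\le\frac{\Lambda_t}{L^*}+\frac{S_t(V_{t+1}-u_L)}{u_H-u_L}+\frac{|H_t|}{w_H-w_L}.$$
This also holds if $S_t=0$. Summing yields
$$\Lambda_t\le Y_t:=\zeta+c\sum_{j=t}^{T-1}\Lambda_j,\qquad c=\frac{1-\delta}{L^*},\qquad \zeta=S_T+\frac C{u_H-u_L}+\frac B{w_H-w_L}.$$
Now $Y_T=\zeta$ and $Y_t\le Y_{t+1}+cY_t$. Once $c<1$, this gives $L\le\zeta(1-c)^{-T}$. We have $\zeta\to0$, $c\to0$, and $cT\le\rho/L^*$. So $L\to0$, a contradiction. ∎

**Proof of Proposition 1.** Let $n=T-1$ and $g=w_H-w_L$. Set $\sigma_t=1$ for $t<T$ and $\sigma_T=s\in[0,2\nu/\gamma]$. Against (5), $q_T=p^*$ and $q_t=\varepsilon p^*\ge q^*$ for $t<T$, so (i) holds.

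Suppose the respondent accepts with probability $x\in[0,1]$ after reading $T$ and rejects after all other readings. Let $b(x)=\delta(1-\varepsilon x)$. Since $1-\delta\le\varepsilon^*\le\varepsilon$, we have $b(x)^j=1-O(\nu)$ for $0\le j\le n$. All estimates below are uniform in $x$ and $s$. For $t<T$ and small $\nu$,
$$\delta W_{t+1}\ge\delta\,b(x)^{T-t-1}(1-s)w_H=(1-O(\nu))w_H>w_L.$$
A reading $t<T$ occurs only in period $t$. By backward induction, rejecting after all such readings therefore maximizes $W_1$ for each fixed $x$. The resulting payoff is
$$F(x)=w_L-(1-\delta)w_L\sum_{j=1}^n\delta^{j-1}(1-\varepsilon x)^j+b(x)^n\big[(1-s)g-s(1-x)w_L\big].$$
Differentiation gives $F'(x)=sw_L-\nu g+O(\nu^2)$. For small $\nu$, $F'(p^*)$ is negative at $s=0$ and positive at $s=2\nu/\gamma$. Choose $s$ with $F'(p^*)=0$. Then $s=\nu/\gamma+O(\nu^2)>0$.

The term of $F$ containing the sum is concave in $x$. Differentiating the last term twice gives
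$$F''(x)\le n(n-1)\varepsilon^2g-2n\delta\varepsilon\,b(x)^{n-1}sw_L\le-\nu^2g+O(\nu^3).$$
For small $\nu$, $F$ is strictly concave and $p^*$ maximizes it. The profile is an ex-ante equilibrium. Every signal is on path, so it is also an MBE. Its probability of breakdown is $(1-\varepsilon p^*)^ns(1-p^*)=(1-p^*)\nu/\gamma+O(\nu^2)$. ∎

**Proof of Theorem 3.**

*Upper bound.* Take a sequence of equilibria with $\delta\to1$, $\varepsilon=\kappa(1-\delta)$, and $L\to L_\infty>0$. Pass to a subsequence on which $\theta\to\theta_\infty$. Lemma 2(c) gives
$$L_\infty\le\theta_\infty L^*.$$
This proves the bound for $\kappa\ge\kappa_2$ and shows that $\theta_\infty>0$.

Suppose $\kappa<\kappa_2$, and fix $0<\lambda<\min\{\theta_\infty,1-p^*\}$. During the opening, $1-q_t\ge\theta$, so $A_0\le\frac{1-\theta}{\theta}M_0$. Also, $\kappa_1<(1-\lambda)/\lambda$. Together with Lemma 3, these facts imply that eventually
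$$A\le\frac{1-\lambda}{\lambda}M^+.$$
Hence $G^+\le M/\lambda$. Lemma 1(b) gives $M^-\le(1-\lambda)M$, and Lemma 1(c) then gives $G^-\le(1-\lambda)M/q^*$. Substitute into Lemma 1(a) and divide by $M$, which is positive by Lemma 2(a):
$$1\le\frac\varepsilon\lambda+(1-\lambda)\frac{\varepsilon}{q^*}.$$
In the limit, $1\le(1-\lambda)\kappa/\kappa_1$. This is impossible if $\kappa\le\kappa_1$, which settles the first case. Otherwise, since $\lambda$ was arbitrary,
$$\min\{\theta_\infty,1-p^*\}\le1-\frac{\kappa_1}\kappa<1-\frac{\kappa_1}{\kappa_2}=1-p^*.$$
So $\theta_\infty\le1-\kappa_1/\kappa$, as required.

*Attainment for $\kappa\ge\kappa_2$.* Since $\varepsilon^*\le\kappa_2(1-\delta)$, part 2 of Theorem 1 gives equilibria with $L=L^*$ for all $\delta$ near 1.

*Attainment for $\kappa_1<\kappa<\kappa_2$.* Fix $\kappa'\in(\kappa_1,\kappa)$ and take $\delta$ near 1. Let $\varepsilon'=\kappa'(1-\delta)$, so that $q^*<\varepsilon'<\varepsilon<1$. The calendar reads correctly in periods 1 and $T$. In any other period $t$, it reads 1 with probability $\varepsilon'$, reads $T$ with probability $\varepsilon-\varepsilon'$, and reads $t$ otherwise.

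Let $p(1)=q^*/\varepsilon'$, and let $p(z)=0$ for $z\ne1$. Then $q_1\in(q^*,1)$, $q_t=q^*$ for $1<t<T$, and $q_T=0$. Every $\sigma$ with $\sigma_1=1$ and $\sigma_T=0$ satisfies (i), and $V_t=u_L$ for $t\ge2$.

Choose $\sigma_{T-1},\dots,\sigma_3$ by the recursion in the proof of Theorem 1, with $s=0$. Then (11) holds for $j\le T-3$. So $y_t\le0$ for $2\le t<T$, and $y_{T-1}<0$. There is also an integer $J$, depending on $\delta$ but not on $T$, such that $y_t=0$ for $2\le t<T-J$.

Take $T>J+2$. Then $y_2=0$ and $W_2=\sigma_2w_L+(1-\sigma_2)w_H$. Consider
$$\Gamma(1)=w_L-\delta W_2+\varepsilon'\sum_{1<t<T}R_ty_t$$
as a continuous function of $\sigma_2\in[\underline\sigma,1]$. At $\sigma_2=\underline\sigma$, we have $\delta W_2=w_L$, so $\Gamma(1)<0$. At $\sigma_2=1$,
$$\Gamma(1)\ge(1-\delta)w_L-J\delta^{T-J-1}w_H,$$
which is positive for large $T$. Fix such a $T$ and choose $\sigma_2$ with $\Gamma(1)=0$. Since $R_T=0$, every other signal has $\Gamma(z)\le0$. All signals are on path, so the profile is an MBE.

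Finally, $V_2=u_L$ and $W_2\in[w_L,w_L/\delta]$. By (4), the loss $L_2$ of the continuation from period 2 tends to $L^*$ as $\delta\to1$. Therefore
$$L=(1-q_1)(1-\delta+\delta L_2)\to\Big(1-\frac{\kappa_1}{\kappa'}\Big)L^*.$$
Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

## References

Aumann, R. J., S. Hart, and M. Perry (1997): "The Absent-Minded Driver," *Games and Economic Behavior*, 20, 102–116.

Bagwell, K. (1995): "Commitment and Observability in Games," *Games and Economic Behavior*, 8, 271–280.

Bergemann, D., and S. Morris (2016): "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games," *Theoretical Economics*, 11, 487–522.

Damiano, E., H. Li, and W. Suen (2012): "Optimal Deadlines for Agreements," *Theoretical Economics*, 7, 357–393.

Fanning, J. (2016): "Reputational Bargaining and Deadlines," *Econometrica*, 84, 1131–1179.

Hendricks, K., A. Weiss, and C. Wilson (1988): "The War of Attrition in Continuous Time with Complete Information," *International Economic Review*, 29, 663–680.

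Lambert, N. S., A. Marple, and Y. Shoham (2019): "On Equilibria in Games with Imperfect Recall," *Games and Economic Behavior*, 113, 164–185.

Ma, C. A., and M. Manove (1993): "Bargaining with Deadlines and Imperfect Player Control," *Econometrica*, 61, 1313–1339.

Neyman, A. (1999): "Cooperation in Repeated Games When the Number of Stages Is Not Commonly Known," *Econometrica*, 67, 45–64.

Piccione, M., and A. Rubinstein (1997): "On the Interpretation of Decision Problems with Imperfect Recall," *Games and Economic Behavior*, 20, 3–24.

Ponsati, C. (1995): "The Deadline Effect: A Theoretical Note," *Economics Letters*, 48, 281–285.

Schlegel, C., and X. Sun (2025): "Conditional Recall," arXiv:2510.21904.

Wittbrodt, C. (2025): "Bargaining with Absentmindedness," arXiv:2509.05828, revised September 2026.
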